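# The exact instability limit of one-bit consensus from relative measurements with communication noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how unstable identical controllable linear agents can be if they must reach consensus without measuring their own states, when each link delivers one noisy bit per step about a relative state. Let $H$ be the base-two logarithm of the product of the moduli of the unstable eigenvalues. Let $\tau$ be the fractional number of directed spanning trees, with arbitrary roots, that fit within the Shannon capacities of the links. If $H>\tau$, every protocol diverges almost surely from almost every initial state. If $H<\tau$ and the initial disagreement has a known bound, one static compression function, shared by all links, gives exponential consensus with probability arbitrarily close to one. On strongly connected graphs, encoders with memory give almost sure exponential consensus from every initial state. These results hold for known fixed or Markovian switching topologies, and they identify the optimal exponent. For a fixed strongly connected topology with unrestricted signal amplitude, the limit is also exact in mean square. Linear compression can be exponentially worse: on the complete graph of $N$ agents, with unrestricted amplitude, it tolerates an eigenvalue product of at most $2N-1$, whereas the true limit is $2^N$.

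**Index Terms.** Consensus, one-bit data rate, communication noise, unstable linear agents, spanning tree packing, Markovian switching topologies.

## I. Introduction

### A. Background and motivation

Agents that cooperate over a digital network see each other through very few bits. An, Wang, Zhao and Zhang [1] study an extreme case. A compression function maps a state vector to a scalar, noise is added, and the receiver learns on which side of a threshold the result lies. They pose the joint design of this function and of the controllers. With a linear function, they obtain mean square consensus at rate $O(1/t)$ for any controllable agents.

In [1], each agent removes its own instability by exact local state feedback, so the bits never have to compete with it. With such feedback, the agents could even meet at the origin without communicating. The network's ability to overcome instability is tested when only relative measurements are available, as in the classical consensusability problem [2]. We therefore keep the links of [1], apply the compression function to relative states, and ask two questions. Which agents can be brought to consensus on a given graph? How much is lost by compressing linearly?

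### B. Related literature

Consensus from noisy binary observations was developed for first-order agents in [3], [4] before its extension in [1]. For noiseless links, Li et al. [5] showed that one bit suffices for integrators. For unstable agents, You and Xie [2] found the exact condition for a common linear gain, in terms of the Laplacian eigenratio, and gave a sufficient data rate. Chen, Liu and Huang [6] recently gave a sufficient condition for unstable leader-following systems under switching, without quantization. These results do not identify the limit over all protocols.

For a single controller, such limits are given by data-rate theorems [7], [8], including versions for prescribed sensors [9]. Matveev and Savkin [10] showed that Shannon capacity governs almost sure stabilization of an undisturbed plant, and they also treated several sensors. Our necessity proof combines the volume argument of this literature with a standard change of measure.

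The closest combinatorial precedents come from information theory. Venkatesan and Anantharam [11] use spanning arborescences to generate common randomness over a network, and Nitinawarat et al. [12] use tree packing to generate secret keys. There the terminals hold the data that they distribute. Here no agent knows its own state, and the disagreement grows during transmission. We also borrow periodic one-bit quantization [13], ranging by the Chinese remainder theorem [14], and signaling to an encoder through the plant [10], [15].

### C. Main contribution

Let $r_{ij}$ be the capacity of the link from $j$ to $i$, and let $r^-(X)$ be the total capacity entering a set $X$ of agents. The condition for exponential consensus is

$$
\sum_{|\lambda(A)|>1}\log_2|\lambda(A)|\;<\;\tau:=\min_{X_1,\dots,X_p}\frac{r^-(X_1)+\dots+r^-(X_p)}{p-1},\tag{1}
$$

where the minimum is over all families of $p\ge2$ disjoint nonempty sets of agents. To our knowledge, this is the first exact condition over all protocols for unstable agents with relative measurements on a general graph.

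- **Necessity.** The condition is necessary on every digraph, even for encoders and controllers with unlimited memory (Theorem 1).
- **Sufficiency with one static function.** Given a bound on the initial disagreement, one compression function attains the limit with probability at least $1-\varepsilon$ (Theorem 2). The agents copy different residues of their positions from different leaders, which can beat every fixed leader.
- **Global consensus.** On strongly connected graphs, encoders with memory attain the limit almost surely from all initial states. For a fixed topology and unrestricted amplitude, they also attain it in mean square (Theorem 3).
- **The cost of linear compression.** A linear function extracts only logarithmically many useful bits from the links across a cut (Theorem 4).
- **Markovian switching.** The almost sure and high-probability results persist when each capacity is multiplied by the stationary availability of its link (Theorem 5).

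Section II states the problem and Section III constructs the algorithm. Sections IV and V treat fixed and switching topologies. Section VI gives examples and Section VII concludes. The lemmas on coding and on the algorithm are proved in the appendices.

## II. Preliminaries and problem formulation

### A. Basic concept

Norms are Euclidean. For a matrix $A$ with eigenvalues $\lambda_1,\dots,\lambda_n$ and for $\gamma>0$, put

$$
H(\gamma)=\sum_{|\lambda_a|>\gamma}\log_2\frac{|\lambda_a|}{\gamma}.
$$

This function is continuous, and it is strictly decreasing wherever it is positive. The left side of (1) is $H(1)$.

We write $\mathbb R^n=V_\gamma\oplus V_\gamma'$ for the splitting into the $A$-invariant subspaces of the eigenvalues with $|\lambda|>\gamma$ and $|\lambda|\le\gamma$. The letter $\kappa$ denotes positive constants that may change from line to line.

### B. Graph theory

Let $G=(\{1,\dots,N\},E)$ be a digraph with $N\ge2$. The link $(i,j)\in E$ goes from $j$ to the receiver $i$. It *enters* $X$ if $i\in X$ and $j\notin X$. An *arborescence* is a spanning tree directed away from its root. We use the following theorem of Frank.

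**Lemma 1** ([16]; see also [17, Ch. 53]). *A directed multigraph contains $k$ link-disjoint arborescences, with unrestricted roots, if and only if for every family of disjoint nonempty vertex sets $X_1,\dots,X_p$, at least $k(p-1)$ links enter a member of the family.*

Thus $\tau$ in (1) is the fractional packing number of arborescences. With positive link weights, $\tau>0$ exactly when $G$ contains an arborescence.

### C. Problem formulation

The agents obey

$$
x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad x_i(t)\in\mathbb R^n,\quad u_i(t)\in\mathbb R.\tag{2}
$$

On each link $(i,j)$, an encoder produces a scalar $y_{ij}(t)$, and agent $i$ receives

$$
s_{ij}(t)=\mathbb 1\{y_{ij}(t)+d_{ij}(t)\le c_{ij}\},\qquad |y_{ij}(t)|\le\bar g.\tag{3}
$$

The thresholds $c_{ij}$ and the amplitude bound $\bar g\in(0,\infty]$ are given.

**Assumption 1.** The pair $(A,B)$ is controllable.

**Assumption 2.** The noises $d_{ij}(t)$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$.

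**Definition 1.** A *protocol* consists of Borel rules of the following form.

- The input $u_i(t)$ depends only on $t$ and on the bits received by agent $i$ up to time $t$.
- The value $y_{ij}(t)$ depends only on $t$, on the history of $x_j-x_i$ up to time $t$, and on the bits received by $i$ and $j$ before time $t$.

The protocol has *static compression* if $y_{ij}(t)=g(x_j(t)-x_i(t))$ for one function $g:\mathbb R^n\to\mathbb R$.

The designer knows the agent model, the graph and the link parameters. No controller has access to an analog measurement.

For finite $\bar g$, let $C_{ij}>0$ be the Shannon capacity of (3) with inputs $\pm\bar g$. For example, if $c_{ij}=0$, this is a binary symmetric channel with crossover probability $\mathbb P(d_{ij}>\bar g)$. For $\bar g=\infty$, put $C_{ij}=1$, the limiting value. Until Section V, the weights in (1) are $r_{ij}=C_{ij}$.

**Definition 2.** Let $D(t)=\max_{i,j}\|x_i(t)-x_j(t)\|$. The agents reach *consensus at rate* $\gamma$ if $D(t)=O(\gamma^t)$. Consensus is *exponential* if this holds for some $\gamma<1$.

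*Problem:* Decide when some protocol achieves exponential consensus, and find the best rate.

## III. Algorithm design

If the agents measured their differences along a single tree, they would leave most links unused. We want many trees to work at once, with different roots, without undoing each other's corrections. To this end, the agents first move onto a common lattice. Each tree then makes them agree modulo its own prime. By the Chinese remainder theorem, a correction for one prime can leave all other residues unchanged.

The links enter the construction only through the next lemma.

**Lemma 2.** *Let $0<\beta<r_{ij}$. For all large $\ell$, there is a code of length $\ell$ for the link $(i,j)$ with at least $2^{\beta\ell}$ messages and maximal error probability at most $e^{-\ell/\kappa}$, conditionally on the past.*

*Proof.* See Appendix A. ∎

Fix $\gamma\in(0,1)$ such that $H(\gamma)<\tau$ and no eigenvalue of $A$ has modulus $\gamma$. We assume $H(\gamma)>0$, since otherwise zero inputs give consensus at rate $\gamma$.

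**Trees.** Choose an integer $\nu$ so large that

$$
k:=\lfloor\nu\tau\rfloor-|E|>\nu H(\gamma).
$$

Replace each link by $k_{ij}=\lceil\nu r_{ij}\rceil-1$ parallel copies. At least $\nu\tau(p-1)-|E|\ge k(p-1)$ copies enter the members of any family of $p\ge2$ disjoint nonempty sets. Lemma 1 therefore gives arborescences $\mathcal T_1,\dots,\mathcal T_k$ such that

$$
\text{each link }(i,j)\text{ lies in at most }k_{ij}<\nu r_{ij}\text{ of them.}\tag{4}
$$

**Coordinates.** Choose a basis $v_1,\dots,v_{n'}$ of $V_\gamma$ adapted to the real generalized eigenspaces. Let $\rho_a$ be the eigenvalue modulus belonging to $v_a$, and put $h_a=\log_2(\rho_a/\gamma)$. For a block of steps starting at time $t_0$, write

$$
x_i(t)=\sum_{a=1}^{n'}\xi_{ia}(t)\,A^{t-t_0}v_a+x_i'(t),\qquad x_i'(t)\in V_\gamma'.\tag{5}
$$

The coordinates $\xi_{ia}(t)$ are linear in $x_i(t)$, and they stay constant while $u_i=0$. There is a constant $\kappa_0$ with $|\xi_{ja}(t_0)-\xi_{ia}(t_0)|\le\kappa_0D(t_0)$.

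By Assumption 1, an agent can add any chosen number to one coordinate in $n$ steps. At the end of these steps, the other coordinates and the free evolution of $x_i'$ are unaffected. This is an open-loop operation, so the agent need not know its state.

**Time allocation.** Choose positive integers $J_a$ such that

$$
\frac{kJ_a}{\nu S}>h_a\quad\text{for all }a,\qquad S:=\sum_a(J_a+3N).\tag{6}
$$

The choice $J_a=\lceil Jh_a\rceil$ works for large $J$, because $J_a/S\to h_a/H(\gamma)$. Put $\Lambda=\lceil\kappa_0\rceil+k\max_aJ_a+3$.

A *slot* consists of $\ell+n$ steps. During the first $\ell$ steps all inputs vanish, and each link may send one codeword. During the last $n$ steps, the agents make the additions that their decoded messages prescribe.

---

**Algorithm 1** (one block, with parameters $\ell\in\mathbb N$ and $\Delta>0$)

The block lasts $T_\ell=S(\ell+n)$ steps. For $a=1,\dots,n'$ in turn, do the following.

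**Initiation.** Fix distinct primes $q_{bf}\in(2^{\ell/\nu-1},2^{\ell/\nu}]$ for $1\le b\le k$ and $1\le f\le J_a$. Let $Q_a$ be their product, and put $\zeta_i=Q_a\xi_{ia}/\Delta$. All additions below are made to $\zeta_i$. We write $[\,\cdot\,]$ for the nearest integer.

**Step 1: Alignment to a lattice** ($N$ slots). In slot $d$, each agent $i$ of depth $d$ in $\mathcal T_1$, with parent $j$, is sent

$$
\mu=\lfloor 8N\operatorname{frac}(\zeta_j-\zeta_i)\rfloor.
$$

It adds $\mu/(8N)$.

**Step 2: Agreement on residues** ($J_a+N$ slots). For every pair $(b,f)$, each agent $i$ of depth $d\ge1$ in $\mathcal T_b$, with parent $j$, is sent

$$
\mu=[\zeta_j-\zeta_i]\bmod q_{bf}
$$

in slot $f+d-1$. It adds the unique integer in $[0,Q_a)$ that is congruent to $\mu$ modulo $q_{bf}$ and divisible by $Q_a/q_{bf}$. Residues due on the same link in the same slot form one message.

**Step 3: Removal of the remaining multiples** ($N$ slots). In slot $d$, each agent $i$ of depth $d$ in $\mathcal T_1$, with parent $j$, is sent

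$$
\mu=[(\zeta_j-\zeta_i)/Q_a],
$$

clipped to $[-\Lambda,\Lambda]$. It adds $\mu Q_a$.

---

**Remark 1.** The primes exist for large $\ell$ by the prime number theorem. Each message is a function of $\zeta_j-\zeta_i$, which is constant while the codeword is sent. The encoder can thus recompute the message at each step from the current relative state. Hence Algorithm 1 uses only memoryless, time-varying rules $y_{ij}(t)=g_{ij,t}(x_j(t)-x_i(t))$. An idle encoder outputs zero.

**Lemma 3.** *There are constants $\kappa,\ell_0$ such that the following hold for all $\ell\ge\ell_0$ and $\Delta>0$.*

*i) Whatever bits an agent receives, its inputs during the block are at most $e^{\kappa\ell}\Delta$ in modulus. Moreover, $D(t)\le e^{\kappa\ell}(D(t_0)+\Delta)$ throughout the block.*

*ii) Given the past, the probability that some message is decoded incorrectly is at most $e^{-\ell/\kappa}$.*

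*iii) If $D(t_0)\le\Delta$ and all messages are decoded correctly, then $D(t_0+T_\ell)\le\gamma^{T_\ell}\Delta$.*

*Proof.* See Appendix B. ∎

## IV. Main results

Assumptions 1 and 2 are in force throughout.

### A. The limit for arbitrary protocols

**Theorem 1.** *Let $\gamma>0$ satisfy $H(\gamma)>\tau$. For every protocol and Lebesgue-almost every initial state,*

$$
\gamma^{-t}D(t)\to\infty\quad\text{almost surely.}
$$

*Proof.* Let $X_1,\dots,X_p$ attain the minimum in (1), and let $E^*$ be the set of links that enter one of these sets. Then $\sum_{e\in E^*}r_e=(p-1)\tau$.

Fix an initial state. For $l=2,\dots,p$, add a vector $\theta_l$ to the initial states of all agents in $X_l$. The $\theta_l$ are independent and uniform on the unit ball of $V_\gamma$. Let $\mathbb P$ be the law of the resulting closed loop.

*A reference law.* Let $W_e(\cdot|y)$ be the law of the bit on link $e$ when the encoder outputs $y$. Suppose first that $\bar g<\infty$. The capacity-achieving output law $\omega_e$ satisfies

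$$
\sum_s W_e(s|y)\log_2\frac{W_e(s|y)}{\omega_e(s)}\le C_e\qquad(|y|\le\bar g).\tag{7}
$$

For $y=\pm\bar g$, this is the standard optimality condition for capacity. For other $y$, it follows by convexity, because $W_e(\cdot|y)$ is a mixture of those two laws. If $\bar g=\infty$, let $\omega_e$ be uniform.

Let $\mathbb Q$ be the law of the closed loop in which the bits on $E^*$ are replaced by independent draws from the laws $\omega_e$. For the history before time $t$, the density of $\mathbb P$ with respect to $\mathbb Q$ is $2^{L_t}$, where

$$
L_t=\sum_{t'<t}\sum_{e\in E^*}\log_2\frac{W_e(s_e(t')|y_e(t'))}{\omega_e(s_e(t'))}.
$$

For finite $\bar g$, the summands are bounded. By (7) and Azuma's inequality, for every $\eta>0$,

$$
\mathbb P\big(L_t>(p-1)(\tau+\eta)t\big)\le e^{-t/\kappa}.\tag{8}
$$

For $\bar g=\infty$, each summand is at most $1$, so this probability is zero.

*Consensus is unlikely under $\mathbb Q$.* A common shift does not change the relative states inside $X_l$. By induction on time, the inputs of the agents in $X_l$ are therefore functions of the bits entering $X_l$ and of the noises on its internal links. These functions do not involve $\theta=(\theta_2,\dots,\theta_p)$.

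Choose $i_l\in X_l$. Then

$$
x_{i_l}(t)-x_{i_1}(t)=A^t\theta_l+\phi_l(t),\qquad l=2,\dots,p,
$$

where $(\phi_2(t),\dots,\phi_p(t))$ is independent of $\theta$ under $\mathbb Q$.

Let $n'=\dim V_\gamma$. The map $A^t$ multiplies volumes in $V_\gamma$ by $\gamma^{n't}2^{H(\gamma)t}$. Thus, for any fixed $\phi$ and any $R>0$,

$$
\Pr\big(\|A^t\theta_l+\phi\|\le R\gamma^t\big)\le R^{n'}2^{-H(\gamma)t}.\tag{9}
$$

It follows that $\mathbb Q(D(t)\le R\gamma^t)\le R^{n'(p-1)}2^{-(p-1)H(\gamma)t}$.

*Conclusion.* Take $0<\eta<H(\gamma)-\tau$. By (8),

$$
\mathbb P\big(D(t)\le R\gamma^t\big)\le e^{-t/\kappa}+R^{n'(p-1)}\,2^{-(p-1)(H(\gamma)-\tau-\eta)t}.
$$

The right side is summable. The Borel–Cantelli lemma, applied for each integer $R$, gives $\gamma^{-t}D(t)\to\infty$ almost surely. So the assertion holds for almost every shift of any given initial state. By Fubini's theorem, it holds for almost every initial state. ∎

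**Remark 2.** Suppose that agent 1 is a leader with $u_1\equiv0$. In the proof, take the family $\{\{1\},X\}$ and omit from $E^*$ the links entering $\{1\}$. This shows that a fixed leader cannot pass the limit $\min_{\emptyset\ne X\not\ni1}r^-(X)$. Section VI shows that this can be smaller than $\tau$.

### B. Consensus with one static compression function

**Theorem 2.** *Let $\gamma\in(0,1)$ satisfy $H(\gamma)<\tau$, and let $R,\varepsilon>0$. There are a protocol with static compression and a constant $\kappa$ such that, from every initial state with $D(0)\le R$,*

$$
\mathbb P\Big(D(t)+\max_i|u_i(t)|\le\kappa\gamma^t\ \text{ for all }t\Big)\ge1-\varepsilon.
$$

*Proof.* We first use time-varying compression and then remove the dependence on time and on the link.

*Time-varying compression.* Construct Algorithm 1 for a slightly smaller rate $\gamma_0<\gamma$, which is possible by continuity of $H$. Apply zero inputs for $n$ steps. Then run consecutive blocks with $\ell=\ell_1,\ell_1+1,\dots$. If block $\ell$ starts at time $t_\ell$, give it the parameter

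$$
\Delta_\ell=(1+\|A^n\|)\,R\,\gamma_0^{\,t_\ell-n}.
$$

By Lemma 3(ii), we can choose $\ell_1$ so that, with probability at least $1-\varepsilon$, no decoding error ever occurs. On this event, Lemma 3(iii) gives $D(t_\ell)\le\Delta_\ell$ for all $\ell$. Since $T_\ell=O(\ell)$ while $t_\ell$ grows like $\ell^2$, Lemma 3(i) yields a deterministic constant $R_1$ with

$$
D(t)+\max_i|u_i(t)|\le R_1\gamma^t\quad\text{for all }t.\tag{10}
$$

By Remark 1, this protocol uses memoryless functions $g_{ij,t}$.

*Static compression.* We add a decaying motion from which the link and the time can be read. The matrix $[\gamma I-A,\,-B]$ has a nontrivial kernel, and $B\ne0$. Hence there are $w\ne0$ and $u_*$ with $\gamma w=Aw+Bu_*$.

Choose $\alpha_1,\dots,\alpha_N$ such that the numbers $(\alpha_j-\alpha_i)\gamma^t$, for $i\ne j$ and $t\in\mathbb Z$, are nonzero and distinct. This excludes only countably many hyperplanes. There is then $\delta>0$ such that, for distinct triples $(i,j,t)$ and $(i',j',t')$,

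$$
\big|(\alpha_j-\alpha_i)\gamma^t-(\alpha_{j'}-\alpha_{i'})\gamma^{t'}\big|\ge\delta(\gamma^t+\gamma^{t'}).
$$

Indeed, for given pairs, the left side divided by $\gamma^t+\gamma^{t'}$ depends only on $t-t'$. It never vanishes and has positive limits as $t-t'\to\pm\infty$.

Scale $(w,u_*)$ so that $\delta\|w\|>R_1$. The closed balls $\mathcal B_{ij,t}$ with centers $(\alpha_j-\alpha_i)\gamma^tw$ and radii $R_1\gamma^t$ are then disjoint. For $(i,j)\in E$ and $t\ge n$, define

$$
g(z)=g_{ij,t}\big(z-(\alpha_j-\alpha_i)\gamma^tw\big)\qquad(z\in\mathcal B_{ij,t}),
$$

and put $g=0$ elsewhere.

Agent $i$ uses the first $n$ steps to add $\alpha_i\gamma^nw$ to its state. Afterwards it applies its previous controller plus the input $\alpha_i\gamma^tu_*$.

Run the old and new systems with the same noises, on the event where (10) holds. Suppose that at some time $t\ge n$ each new state exceeds the old one by $\alpha_i\gamma^tw$, as it does at $t=n$. Then each relative state lies in $\mathcal B_{ij,t}$, so both systems produce the same bits, and the relation persists at time $t+1$. The new system therefore satisfies (10) with a larger constant. ∎

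### C. Consensus from arbitrary initial states

**Theorem 3.** *Let $G$ be strongly connected, and let $\gamma\in(0,1)$ satisfy $H(\gamma)<\tau$. There is a protocol such that, from every initial state,*

$$
Z:=\sup_t\gamma^{-t}\Big(D(t)+\max_i|u_i(t)|\Big)<\infty\quad\text{almost surely.}
$$

*If $\bar g=\infty$, the protocol can be chosen so that also $\mathbb E Z^2<\infty$. In that case $\mathbb E[D(t)^2]=O(\gamma^{2t})$.*

*Proof.* Construct Algorithm 1 for a rate $\gamma_0<\gamma$, and fix $\gamma_1\in(\gamma_0,\gamma)$. Time is divided into epochs $\ell=\ell_1,\ell_1+1,\dots$, with $\ell_1$ large. Epoch $\ell$ starts at time $t_\ell$. It consists of a short phase that measures the size of the disagreement, followed by one block.

*Messages to the encoders.* An agent can pass an integer $\mu\in[-\ell^3,\ell^3]$ to the encoders of all its incident links. It applies the input $\mu2^{-\ell^3}$ while all other agents are idle, and then cancels its effect in $n$ steps. An encoder that sees the relative state $z(t)$ reads $\mu$ from

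$$
z(t+1)-Az(t)=\pm B\mu2^{-\ell^3}.
$$

*Measuring the disagreement.* Each link $(i,j)$ sends $\lceil\log_2\|x_j(t_\ell)-x_i(t_\ell)\|\rceil$, clipped to $[-\ell^3,\ell^3]$. Each agent stores the largest value it decodes. In each of $N-1$ further rounds, the agents pass their stored values to the encoders, the links forward them, and each receiver keeps the maximum. Finally, the agents pass the results to the encoders once more.

Use codes of length $\lceil\sqrt\ell\rceil$ for these messages. The phase then lasts $T_\ell'=O(\sqrt\ell)$ steps and has error probability at most $e^{-\sqrt\ell/\kappa}$. Without errors, strong connectivity ensures that all agents hold the global maximum.

An agent holding $\mu$ now runs Algorithm 1 with parameters $\ell$ and

$$
\Delta=N(1+\|A\|)^{T_\ell'}\,2^{\mu}.
$$

Each encoder uses the value of its receiver.

*A bound that holds despite errors.* Lemma 3(i) bounds the input of each agent separately. Hence, throughout epoch $\ell$,

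$$
D(t)+\max_i|u_i(t)|\le e^{\kappa\ell}\big(D(t_\ell)+2^{\ell^3}\big).\tag{11}
$$

So $b_\ell=2^{-\ell^3}D(t_\ell)$ satisfies $b_{\ell+1}\le e^{\kappa\ell}2^{-3\ell^2}(b_\ell+1)$. There is therefore a deterministic $\ell_2$, depending on the initial state, such that $D(t_\ell)\le2^{\ell^3}$ for all $\ell\ge\ell_2$. From then on, no value is clipped from above.

*Epochs without errors.* Put $D_\ell^+=\max\{D(t_\ell),2^{-\ell^3}\}$. In an error-free epoch with $\ell\ge\ell_2$,

$$
D(t_\ell)/N\le2^\mu\le2D_\ell^+.
$$

The signaling inputs have no net effect, so the disagreement at the start of the block is at most $\Delta$. Lemma 3(iii) gives

$$
D(t_{\ell+1})\le\gamma_0^{T_\ell}e^{\kappa\sqrt\ell}D_\ell^+.
$$

After increasing $\ell_2$, we obtain

$$
D_{\ell+1}^+\le\gamma_1^{\,t_{\ell+1}-t_\ell}D_\ell^+.\tag{12}
$$

Within such an epoch, the disagreement and the inputs are at most $e^{\kappa\ell}D_\ell^+$.

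*Conclusion.* Let $L\ge\ell_2$ be the first index from which all epochs are error-free. The error probabilities are summable, so $L<\infty$ almost surely. Use (11) before epoch $L$ and (12) from then on. Since $t_\ell$ grows like $\ell^2$, this gives

$$
Z\le\kappa2^{\kappa L^3},
$$

where $\kappa$ is deterministic and may depend on the initial state.

If $\bar g=\infty$, send the messages as uncoded binary digits. Choose the amplitude in epoch $\ell$ so large that the epoch has error probability at most $2^{-\ell^4}$. Then $\mathbb P(L=\ell+1)\le2^{-\ell^4}$ for $\ell\ge\ell_2$, and so $\mathbb EZ^2<\infty$. ∎

**Corollary 1.** *On a strongly connected graph, some protocol achieves almost sure exponential consensus from every initial state if and only if (1) holds. The infimum of the achievable rates is then the solution of $H(\gamma)=\tau$, or zero if $A$ is nilpotent. If $\bar g=\infty$, the same statements hold with $D(t)$ replaced by $(\mathbb E[D(t)^2])^{1/2}$.*

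*Proof.* If $H(1)<\tau$, then $H(\gamma)<\tau$ for some $\gamma<1$, and Theorem 3 applies. If $H(1)\ge\tau>0$, then $H(\gamma)>\tau$ for every $\gamma<1$, and Theorem 1 applies. The same two theorems identify the rate. For the mean square converse, combine Theorem 1 with Fatou's lemma. ∎

### D. The limit for linear compression

Let $\chi$ be the smallest number of links, counted in both directions, between a nonempty proper set of agents and its complement.

**Theorem 4.** *Let $\bar g=\infty$ and $y_{ij}(t)=K(x_j(t)-x_i(t))$ for a row vector $K$. For arbitrary controllers, the conclusion of Theorem 1 holds whenever*

$$
H(\gamma)>\log_2(1+\chi).
$$

*If $K$ is replaced by prescribed rows $K_{ij}(t)$, it holds whenever $H(\gamma)>n\log_2(1+\chi)$.*

*Proof.* Let $X$ attain $\chi$. Fix an initial state and all the noises. Shift the agents in $X$ by a vector $\theta$ that is uniform on the unit ball of $V_\gamma$. As in Theorem 1, all inputs depend on $\theta$ only through the bits on the $\chi$ links of the cut.

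Given the earlier cut bits, each cut bit at time $t$ is a monotone function of the same scalar $KA^t\theta$. Together, these bits take at most $1+\chi$ values. So at most $(1+\chi)^t$ histories of cut bits occur before time $t$. Applying (9) to each history gives

$$
\Pr\big(D(t)\le R\gamma^t\big)\le R^{n'}(1+\chi)^t\,2^{-H(\gamma)t}.
$$

The Borel–Cantelli lemma and Fubini's theorem finish the proof.

With rows $K_{ij}(t)$, the cut bits at time $t$ are indicators of $\chi$ half-spaces in $\theta$. These take at most $\sum_{s\le n}\binom\chi s\le(1+\chi)^n$ joint values, and the same argument applies. ∎

## V. Consensus under Markovian switching communication networks

Now let the graph at time $t$ be $G_{m(t)}$, with link set $E_{m(t)}$, and let $G$ be the union of the possible graphs. An inactive link delivers no bit, and its receiver notices the absence.

**Assumption 3.** The process $m(t)$ is a finite irreducible Markov chain with a known transition matrix. It is independent of the noises.

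Let $\pi_{ij}>0$ be the stationary probability that $(i,j)\in E_{m(t)}$. Define $\tau$ by (1) with the weights

$$
r_{ij}=\pi_{ij}C_{ij}.\tag{13}
$$

**Theorem 5.** *Under Assumptions 1–3 and with the weights (13), Theorems 1 and 2 remain true. If the union graph is strongly connected, so do the almost sure statements of Theorem 3 and Corollary 1.*

*Proof.* Appendix A proves Lemma 2 for the weights (13), uniformly in the state of the chain. The agents move on a fixed schedule, and their moves do not require active links. Thus Lemma 3, Theorem 2 and the almost sure part of Theorem 3 follow as before.

For Theorem 1, condition on the whole path of the chain. Almost every path activates each link $e$ with limiting frequency $\pi_e$. In $L_t$, sum only over active links. By (7), the conditional means of the summands add up to at most

$$
\sum_{e\in E^*}C_e\big(\pi_et+o(t)\big)=(p-1)\tau t+o(t).
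$$

For $\bar g=\infty$, this expression bounds $L_t$ itself. So (8) holds for all large $t$, and the rest of the proof is unchanged. Corollary 1 follows from the two directions as before. ∎

**Remark 3.** The limit depends on the chain only through the numbers $\pi_{ij}$. Since the converse conditions on the path, knowing the future switching would not raise it.

## VI. Examples

Take $\bar g=\infty$, and let $M=2^{H(1)}$ be the product of the moduli of the unstable eigenvalues. An undirected edge stands for two links. With a common link capacity $C<1$, each value of $\tau$ below is multiplied by $C$.

**Example 1** (regular graphs). Let $G$ be undirected, $d$-regular and $d$-edge-connected. Every member of a family has $r^-(X)\ge d$, and the family of all singletons is optimal. Thus

$$
\tau=\frac{dN}{N-1}.
$$

On the complete graph, the exact condition is $M<2^N$. By Theorem 4, a common linear compression requires $M\le2N-1$. For seven agents, these numbers are $128$ and $13$.

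**Example 2** (trees). Let $G$ be an undirected tree with $b$ leaves. A set with $r^-(X)=1$ contains a leaf, so a family has at most $b$ such members. All other members have $r^-(X)\ge2$. Since $b/(b-1)\le2$, the family of single leaves is optimal, and

$$
\tau=\frac b{b-1}.
$$

For a star of seven agents, $\tau=6/5$. A fixed leader has limit at most $1$ by Remark 2, while every family of two sets gives a ratio of at least $2$. Both the changing roots and the larger families in (1) are therefore needed.

**Example 3** (switching). Let three agents form a directed cycle. Suppose that one link is active at a time, each with stationary probability $1/3$. Every nonempty proper set has $r^-(X)=1/3$, so $\tau=1/2$. Almost sure exponential consensus is possible exactly when $M<\sqrt2$. A fixed leader requires $M\le2^{1/3}$.

## VII. Conclusion

With relative measurements, the instability that noisy one-bit links can overcome is the arborescence packing number of their capacities. A static nonlinear compression function reaches this limit with high probability from a bounded initial disagreement. Encoders with memory reach it almost surely on strongly connected graphs. Linear compression can fall exponentially short.

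The constructions establish the limit and are not tuned for practice. They use knowledge of the graph, discontinuous compression functions and long blocks, and they may have large transients. As in [1], there is no process noise. The mean square limit under a finite amplitude bound or under switching is not determined here; by analogy with [15], it should involve error exponents as well as capacities.

## Appendix A: The proof of Lemma 2

We treat the Markovian case. A fixed topology is a chain with one state.

If $\bar g=\infty$, replace it by a finite amplitude so large that still $\beta<\pi_{ij}C_{ij}$. Drop the link index, and choose $\eta>0$ with $(\pi-\eta)C>\beta+2\eta$.

Draw $2\lceil2^{\beta\ell}\rceil$ codewords with independent letters from the capacity-achieving law on $\{\pm\bar g\}$, and let $\omega$ be the corresponding output law. The receiver gives each codeword $y$ the score

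$$
\sum_{t\text{ active}}\log_2\frac{W(s(t)|y(t))}{\omega(s(t))}.
$$

If exactly one codeword scores above $(\beta+\eta)\ell$, the receiver selects it. Otherwise it selects a default message. An error requires one of three events.

1. Fewer than $(\pi-\eta)\ell$ steps are active. This has exponentially small probability from every initial state, by the large deviation bound for finite irreducible chains.
2. At least that many steps are active, but the true codeword scores at most $(\beta+\eta)\ell$. Given the path, its score is a sum of independent bounded terms with mean at least $(\beta+2\eta)\ell$. Hoeffding's inequality gives an exponentially small probability.
3. Another codeword scores above $(\beta+\eta)\ell$. Each such codeword has $\mathbb E\,2^{\text{score}}=1$. Markov's inequality and a union bound give probability at most $4\cdot2^{-\eta\ell}$.

Hence, for some codebook, the error probability is exponentially small after averaging over messages and summing over the finitely many initial states. Discard the worse half of the messages. The remaining code has exponentially small maximal error from every initial state. The Markov property gives the bound conditionally on the past. ∎

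## Appendix B: The proof of Lemma 3

i) The number of additions does not depend on $\ell$. Whatever is decoded, each addition changes $\zeta_i$ by at most $\Lambda Q_a$, and hence changes $\xi_{ia}$ by at most $\Lambda\Delta$. By (5), it requires inputs of size at most $\kappa(1+\|A\|)^{T_\ell}\Delta$. Since $T_\ell=O(\ell)$, both bounds follow from (2).

ii) The message sets of Steps 1 and 3 have bounded size. In any slot of Step 2, a link serves each arborescence containing it for at most one index $f$. By (4), its message has at most $2^{k_{ij}\ell/\nu}$ values, and $k_{ij}/\nu<r_{ij}$. Apply Lemma 2 and a union bound over at most $S|E|$ messages.

iii) Fix a coordinate $a$. It is not changed by the additions to the other coordinates.

*Step 1.* Each parent has finished moving before its child's message is sent. Afterwards, $\zeta_j-\zeta_i$ is within $1/(8N)$ of an integer on every link of $\mathcal T_1$. Let $\zeta^*$ be the value at the root at this time. Then

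$$
\zeta_i=\zeta^*+z_i+\epsilon_i,\qquad z_i\in\mathbb Z,\quad|\epsilon_i|\le\tfrac18.
$$

All later additions are integers, so they change only the $z_i$. From now on, $[\zeta_j-\zeta_i]=z_j-z_i$.

*Step 2.* Fix $(b,f)$. Additions for other pairs are divisible by $q_{bf}$. So the residue of $z_i$ modulo $q_{bf}$ can change only in slot $f+d-1$, where $d$ is the depth of $i$ in $\mathcal T_b$. The residue of the root never changes.

When $i$ is served, the residue of its parent $j$ is already final, and the addition makes $z_i\equiv z_j\pmod{q_{bf}}$. By induction on depth, all agents end with the same residue. Since the primes are distinct, all the $z_i$ are congruent modulo $Q_a$ at the end of Step 2.

*Step 3.* Initially, $|\zeta_j-\zeta_i|\le\kappa_0Q_a$. Step 1 adds a number in $[0,1)$ to each $\zeta_i$, and Step 2 adds a number in $[0,kJ_aQ_a]$. Thus, for every pair of agents, $(z_j-z_i)/Q_a$ is an integer of modulus at most $\Lambda$.

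Step 3 copies the integer of the root down $\mathcal T_1$, and no message is clipped. At its end all the $z_i$ are equal, so

$$
|\xi_{ja}-\xi_{ia}|\le\Delta/Q_a.
$$

*The states.* Write $T=T_\ell$. We have $\|A^Tv_a\|\le\kappa T^n\rho_a^T$. On $V_\gamma'$, the norm of $A^T$ is at most $\kappa\gamma_2^T$ for some $\gamma_2<\gamma$. Here $A^T$ denotes the $T$-th power. By (5),

$$
\frac{D(t_0+T)}{\gamma^T\Delta}\le\kappa T^n\sum_a\frac{2^{h_aT}}{Q_a}+\kappa\Big(\frac{\gamma_2}{\gamma}\Big)^T.
$$

Finally, $\log_2Q_a\ge kJ_a(\ell/\nu-1)$ and $T=S(\ell+n)$. By (6), the right side tends to zero as $\ell\to\infty$. It is therefore at most $1$ for all $\ell\ge\ell_0$. ∎

## References

[1] R. An, Y. Wang, Y. Zhao and J.-F. Zhang, "One-bit consensus of controllable linear multi-agent systems with communication noises," arXiv:2503.10062, 2025.

[2] K. You and L. Xie, "Network topology and communication data rate for consensusability of discrete-time multi-agent systems," *IEEE Trans. Autom. Control*, vol. 56, 2011.

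[3] Y. Zhao, T. Wang and W. Bi, "Consensus protocol for multiagent systems with undirected topologies and binary-valued communications," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[4] T. Wang, H. Zhang and Y. Zhao, "Consensus of multi-agent systems under binary-valued measurements and recursive projection algorithm," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[5] T. Li, M. Fu, L. Xie and J.-F. Zhang, "Distributed consensus with limited communication data rate," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[6] Y. Chen, T. Liu and J. Huang, "Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems," arXiv:2602.07975, 2026.

[7] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[8] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

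[9] M. Li, F. Liu, Y. Xiong, J. Xu, T. Liu, W. Yuan and S. Jin, "How much sensing information is needed to control an unstable linear system?" arXiv:2606.31396, 2026.

[10] A. S. Matveev and A. V. Savkin, *Estimation and Control over Communication Networks*. Birkhäuser, 2009.

[11] S. Venkatesan and V. Anantharam, "The common randomness capacity of a network of discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[12] S. Nitinawarat, C. Ye, A. Barg, P. Narayan and A. Reznik, "Secret key generation for a pairwise independent network model," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[13] P. T. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[14] W. Wang and X.-G. Xia, "A closed-form robust Chinese remainder theorem and its performance analysis," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[15] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

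[16] A. Frank, "On disjoint trees and arborescences," in *Algebraic Methods in Graph Theory*, Colloq. Math. Soc. János Bolyai, vol. 25. North-Holland, 1981, pp. 159–169.

[17] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
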